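# Deep Clustering with Random Pairwise Annotations: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep constrained clustering (DCC) trains a classifier on $N$ samples using $M$ random pairs marked "same" or "different". Existing theory shows that a global minimizer of a pairwise loss identifies the clusters, which suggests that such annotations can replace class labels. This work shows that, for efficient algorithms, the replacement can fail until $M$ is proportional to the size of the whole dataset.

We construct one-hidden-layer ReLU classifiers with $K$ balanced clusters. They are efficiently learnable from class labels and identifiable from pairs, in both cases with a number of annotations independent of $N$. Yet if learning parity with noise is hard, every polynomial-time algorithm has vanishing accuracy when $M\le(1-\varepsilon)KN/2$, even with correct annotations. The constant is optimal: when $M\ge(1+\varepsilon)KN/2$, any supervised learner can be run on the pairwise data. In this construction $K$ grows. A second construction shows that $\Theta(N)$ annotations are needed for every fixed $K\ge3$. The barrier comes from sampling pairs over the whole dataset, and annotating within a small subset removes it.

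## 1. Introduction

Constrained clustering (CC) groups data with the help of annotations that say whether two samples belong together (Wagstaff et al., 2001; Basu et al., 2004). Such annotations are cheap, since the annotator need not know the list of classes. Deep constrained clustering (DCC) fits a neural network to them and thereby obtains a multiclass classifier without any class label (Hsu et al., 2019).

Nguyen, Ibrahim and Fu (2023) gave this practice a theoretical basis. In their model, $M$ pairs are drawn uniformly from $N$ samples and annotated, possibly by a confused annotator. They proved that global minimizers of a logistic loss identify the memberships and generalize, with a volume criterion added in the noisy case.

This leaves open how many annotations an *efficient* method needs. Training a network can be hard even with class labels, so the meaningful question is relative:

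> If a task is easy to learn from class labels, how many random pairs make it easy to learn from pairwise annotations?

One would hope that the answer depends only on the complexity of the classifier, as it does when computation is unlimited. We show that in the worst case it depends on $N$, and we determine the leading constant.

**Contributions.** Our contribution is twofold.

First, we locate the threshold at $M=(1+o(1))KN/2$. Above it, accurate pairwise annotations can be converted into class labels. Below it, assuming the hardness of learning parity with noise (LPN), there is a family of shallow networks that is easy to learn from class labels and on which every efficient DCC method fails. To our knowledge, this is the first superpolynomial separation between the two kinds of supervision. The sharp constant comes from an interpolation argument that trades all cannot-links for a small fraction of additional must-links.

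Second, we show that three clusters already suffice for a separation. For each fixed $K\ge3$, there are tasks that need $\Theta(N)$ random pairs, although an arbitrarily small power of $N$ class labels is enough.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$. The $k$th unit vector is $\mathbf e_k$. Total variation, relative entropy and mutual information are TV, KL and $I$. Logarithms are natural, and arithmetic on keys and ciphertexts is modulo 2. Asymptotics refer to a size parameter $L\to\infty$.

## 2. Background

**Problem Setting.** A *task* consists of a feature distribution $\mathcal P_{\mathcal X}$ and a map $h^\natural:\mathcal X\to[K]$, where $K\ge2$. All tasks here are *balanced*: each cluster has probability $1/K$. The membership of $\mathbf x$ is $\mathbf f^\natural(\mathbf x)=\mathbf e_{h^\natural(\mathbf x)}$.

Following Nguyen et al. (2023), the learner receives i.i.d. samples $\mathbf x_1,\dots,\mathbf x_N$, i.i.d. uniform pairs $(i_m,j_m)\in[N]^2$, and conditionally independent annotations

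$$
y_m\sim\mathsf{Bernoulli}\big(\langle \mathbf A\mathbf f^\natural(\mathbf x_{i_m}),\mathbf A\mathbf f^\natural(\mathbf x_{j_m})\rangle\big),\qquad m\in[M].\tag{1}
$$

A pair with $y_m=1$ is a *must-link*, and one with $y_m=0$ is a *cannot-link*. We consider the confusion matrices $\mathbf A=\rho\mathbf I+(1-\rho)\mathbf 1\mathbf 1^\top/K$. Annotations are *accurate* when $\rho=1$.

The learner outputs labels $\hat{\mathbf c}\in[K]^N$ and a classifier $\hat h$, given as a circuit. With $\pi$ ranging over permutations of $[K]$, its accuracies are

$$
\mathrm{ACC}_{\rm seen}=\max_\pi\frac1N\#\{i:\pi(\hat c_i)=h^\natural(\mathbf x_i)\},\qquad
\mathrm{ACC}_{\rm unseen}=\max_\pi\Pr_{\mathbf x}[\pi(\hat h(\mathbf x))=h^\natural(\mathbf x)].
$$

By *$S$ class labels* we mean $S$ i.i.d. examples $(\mathbf x,\pi(h^\natural(\mathbf x)))$ for an unknown permutation $\pi$. A supervised learner therefore gains nothing from the names of the classes.

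**Challenges.** Our memberships are one-hot, so the anchor sample condition of Nguyen et al. holds as soon as every cluster is sampled. A lower bound cannot come from a lack of identifiability.

Nor can it come from the usual hardness results for neural networks, since those also apply to class labels. The task must release a secret to class labels and withhold it from pairs. Moreover, just below the threshold each sample takes part in nearly $K$ annotations. The annotation graph then has a giant component, and the pairs cannot be treated independently.

## 3. DCC Revisited: Identifiability versus Computation

### 3.1 Two Sufficient Annotation Budgets

With unlimited computation, the number of annotations need not grow with $N$.

**Proposition 3.1 (Statistical Budget).** *Let $\rho=1$, let $\xi,\delta\in(0,1/2)$, and let $h^\natural$ belong to a finite class $\mathcal H$. There is an absolute constant $C$ for which the following holds. If*

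$$\min(M,N)\ge CK\log(|\mathcal H|/\delta)/\xi,$$

*then, with probability at least $1-\delta$, every $h\in\mathcal H$ that agrees with all annotations has $\mathrm{ACC}_{\rm unseen}\ge1-\xi$.*

A larger budget lets one reuse any supervised learner.

**Theorem 3.2 (Above the Threshold).** *Let $\rho=1$ and $\varepsilon,\delta\in(0,1/2)$. There is a constant $C_\varepsilon$ such that, whenever*

$$N\ge C_\varepsilon\big(S+K\log(K/\delta)\big)\quad\text{and}\quad M\ge(1+\varepsilon)KN/2,$$

*a polynomial-time algorithm converts the data into $S$ class labels, up to total variation $\delta$.*

Both proofs use standard arguments and are in Appendices A and B. Theorem 3.2 simply waits until the must-links form a giant component inside each cluster. Its conversion ignores the features, so one might expect a better method to need far fewer pairs. Our main result rules this out.

### 3.2 A Generative Model of Hard Tasks

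**Assumption 3.3 (LPN with rate $\tau$).** Let $\boldsymbol\kappa\in\{0,1\}^L$ be uniform. Consider polynomially many independent samples $(\mathbf a,\langle\mathbf a,\boldsymbol\kappa\rangle+e)$, with $\mathbf a$ uniform and $e\sim\mathsf{Bernoulli}(\tau)$. Every polynomial-size circuit family distinguishes these samples from uniform bits with advantage $o(1)$.

This is a standard assumption both for constant $\tau$ (see Blum et al., 2003) and for $\tau=L^{-1/2}$ (Alekhnovich, 2003).

For a bit $m$, let $\mathsf{Enc}_{\boldsymbol\kappa}(m)$ consist of $L$ pairs

$$(\mathbf a_t,\ \langle\mathbf a_t,\boldsymbol\kappa\rangle+e_t+m),\qquad t\in[L].$$

The $\mathbf a_t$ are independent and uniform. The $e_t$ are i.i.d. $\mathsf{Bernoulli}(1/8)$, conditioned on at most $L/4$ of them being 1. The conditioning changes the law by at most $e^{-L/32}$ in TV, and it makes majority decoding with the key always correct.

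Let $K=L^2$. Each key $\boldsymbol\kappa$ defines a task as follows. The cluster is a uniform pair $(g,z)\in[L]\times\mathbb Z_L$, whose entries we call the *group* and the *color*. The feature vector has three conditionally independent parts:

1. the group, written as $\mathbf e_g$;
2. independent encryptions $\mathsf{Enc}_{\boldsymbol\kappa}(1\{z=k\})$ for all $k\in\mathbb Z_L$;
3. a *hint* $s\in\{-1,1\}$ with

$$\mathbb E[s\mid g,z]=L^{-4}\cos\frac{(2z+\kappa_g)\pi}{L}.\tag{2}$$

In (2), the colors of a group form a regular polygon, and the key bit rotates the polygon by half a step. Class labels reveal the rotation. On the other hand, the posterior color vectors given hints $s$ and $s'$ have inner product $(1+ss'L^{-8}/2)/L$ under both values of the bit.

This is the rotation ambiguity that the geometric conditions of Nguyen et al. are meant to exclude. The full features satisfy those conditions, but the part that an efficient algorithm can read does not.

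### 3.3 Performance Analysis

**Theorem 3.4 (Below the Threshold).** *The tasks of Section 3.2 have the following properties.*

*(i) The map $h^\natural$ is the arg max of a one-hidden-layer ReLU network with $O(L^3)$ inputs and hidden units, with margin at least $1/2$.*

*(ii) A polynomial-time algorithm recovers $h^\natural$ exactly from $2L^{15}$ class labels, with probability $1-e^{-\Omega(L)}$.*

*(iii) Suppose that Assumption 3.3 holds with $\tau=1/8$. Fix $\varepsilon\in(0,1)$ and $\rho\in(0,1]$. Let $N\ge L^6$ be bounded by any polynomial in $L$, and let*

$$M\le(1-\varepsilon)\frac{KN}{2\rho^2}.$$

*Then, for a uniform key, every polynomial-time algorithm has $\mathbb E[\mathrm{ACC}_{\rm seen}]=o(1)$ and $\mathbb E[\mathrm{ACC}_{\rm unseen}]=o(1)$.*

The proof is in Appendix D, and the exponents are not optimized. Part (iii) covers every loss, regularizer and optimizer, including methods that use the unannotated samples.

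The family does not depend on $N$ and contains $2^L$ classifiers. For accurate annotations and any polynomial $N\ge L^{16}$, the three results give the following picture.

| Number of random pairs | Unlimited computation | Polynomial time |
|---|---|---|
| $L^3\ll M\le(1-\varepsilon)KN/2$ | accuracy $1-o(1)$ | accuracy $o(1)$ |
| $M\ge(1+\varepsilon)KN/2$ | exact recovery | exact recovery |

The main step of the proof is unconditional and concerns a single group. Let $\mathcal G(n,u,v)$ be the following model. There are $n$ samples with i.i.d. uniform colors $z_i$, and their hints follow (2) with a bit $b$ in place of $\kappa_g$. Each pair $i<j$ independently receives

$$\mathsf{Poisson}(u\,1\{z_i=z_j\})\ \text{must-links}\quad\text{and}\quad\mathsf{Poisson}(v\,1\{z_i\ne z_j\})\ \text{cannot-links}.$$

The observation $O$ consists of the hints and all these counts. Uniform pair sampling corresponds to $u=v$.

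**Lemma 3.5 (Hidden Bit).** *For each $d\in(0,1)$ there is $\zeta\in(0,1/32)$ such that the following holds for large $L$. If $L^4\le n\le\exp(L^\zeta)$ and $0<u=v\le d^2L/n$, then the laws of $O$ under $b=0$ and $b=1$ are within TV distance $2L^{-11/8}$.*

The proof is in Appendix C. Must-links alone hide the bit, because their components are small and the two polygons have the same moments below order $L$. The difficulty is that cannot-links are about $L$ times as numerous. We show that two samples in different must-link components almost never have a large posterior probability of sharing a color. In that range, a cannot-link is so uninformative that a small increase in the must-link rate compensates for deleting all of them.

**Consequences.** Three further conclusions follow.

*Independent pairs.* If $N\ge L^6M^2$, all sampled indices are distinct with probability $1-o(1)$. Hence no polynomial number of i.i.d. annotated pairs permits efficient learning of this family.

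*Larger gaps.* The reduction works for $N\le\exp(L^\zeta)$, where $\zeta$ depends only on $\varepsilon$. Suppose LPN is hard for circuits of size $\exp(L^{\zeta'})$, and take $N=\lfloor\exp(L^{\zeta''})\rfloor$ with $0<\zeta''<\min(\zeta,\zeta')$. Then $K$ and the total cost of supervised learning are polylogarithmic in $N$. Algorithms running in time $\mathrm{poly}(N)$ still fail with $(1-\varepsilon)KN/2$ pairs.

*Annotation design.* Theorem 3.2 may be applied to a subset of $O(S+K\log(K/\delta))$ samples. Drawing all pairs from that subset takes $O(KS+K^2\log(K/\delta))$ accurate annotations, whatever $N$ is. Thus the same budget can give an easy problem or an intractable one, depending only on how widely it is spread.

## 4. DCC with a Fixed Number of Clusters

Theorem 3.4 hides the key in the arrangement of many clusters. For fixed $K$, we instead let one cluster carry exact linear equations in the key.

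The cluster $c$ is uniform on $[K]$, and the feature vector has two conditionally independent parts:

1. a pair $(\mathbf a,\langle\mathbf a,\boldsymbol\kappa\rangle+e)$, where $\mathbf a$ is uniform, $e=0$ if $c=1$, and $e$ is a fair coin otherwise;
2. bitwise encryptions of a list $\Lambda(c)$ of $L$ words in $\{0,1\}^{L+K}$.

One word of $\Lambda(c)$, at a uniform position, equals $(\mathbf 0_L,\mathbf e_c)$. The others are independent and uniform among words that do not start with $\mathbf 0_L$.

**Theorem 4.1 (Three Clusters Suffice).** *Fix $K\ge3$ and let $\rho=1$.*

*(i) The map $h^\natural$ is computed by a ReLU network of polynomial size. It can be recovered in polynomial time from $6KL$ class labels, with probability $1-e^{-\Omega(L)}$.*

*(ii) Suppose that Assumption 3.3 holds with $\tau=L^{-1/2}$. For every polynomially bounded $N\ge L$ there is a constant $c_0>0$ such that, if $M\le c_0N$ and the key is uniform, every polynomial-time algorithm has expected seen and unseen accuracy at most $1/K+o(1)$.*

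The proof is in Appendix E. For $N\gg L$, Theorem 3.2 matches this bound up to a constant factor.

The third cluster is essential to the construction. It allows every annotated tree to be explained without using cluster 1. With two clusters, a cannot-link certifies that one of two equations is exact, which exposes the key to the linearization attack of Arora and Ge (2011).

## 5. Related Work

Bao et al. (2022) and Duan et al. (2023) showed how pairwise labels determine binary classifiers and their representations. Nguyen et al. (2023) treated multiple clusters and annotator confusion, and Alon et al. (2024) determined the sample complexity of contrastive learning. These guarantees are statistical. Mazumdar and Saha (2017) studied pairwise queries without features. Ver Steeg et al. (2011) observed the role of percolating constraints in sparse block models, which is the mechanism behind Theorem 3.2.

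The use of cryptography to separate efficient from statistical sample complexity goes back to Decatur et al. (1999) and Servedio (2000). The closest results in spirit separate reinforcement learning from supervised learning (Golowich et al., 2024a) and unimodal from multimodal learning (Karchmer, 2024).

Several ingredients are borrowed. Encrypting an affine function of an unknown LPN key is due to Applebaum et al. (2009). Golowich et al. (2024b) used that device to simulate dependent noise in small batches, a problem that also arises in Appendix E. The list $\Lambda(c)$ is a randomized encoding, used in the manner of Applebaum (2011). Moment matching is the standard way to hide a mixture from small groups of observations (Rabani et al., 2014).

Comparing an observation graph with a subcritical percolation is the idea of information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Contraction bounds that hold for every input law give no gain on a noiseless annotation, and would stop at constant degree within a group. Our comparison uses a bound on the actual posterior and reaches degree $(1-\varepsilon)L$. Its derivative formula is a version of the Poisson identities of Guo et al. (2008).

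## 6. Conclusion

Identifiability and efficient supervised learning do not together imply efficient DCC. Under LPN, the worst-case number of accurate, uniformly sampled pairs is $(1+o(1))KN/2$ for growing $K$, and it is of order $N$ for each fixed $K\ge3$. An efficient guarantee with fewer pairs must use more structure in the features or a different annotation design.

**Limitations.** The hard tasks are artificial, and their supervised learners are tailored to their feature distributions. The results do not show that natural image data are hard, and we report no experiments. The lower bounds are conditional on LPN. The exact constant is established only for growing $K$ and $\rho=1$; for $\rho<1$ we prove the lower bound alone. The case $K=2$ remains open.

## A. Proof of Proposition 3.1

Let $D(h)$ be the probability that $h$ and $h^\natural$ disagree on whether two independent samples share a cluster. We first show that

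$$\mathrm{ACC}_{\rm unseen}\ge1-5KD(h).\tag{3}$$

Put $q_k=\max_a\Pr[h=a,\,h^\natural=k]$ and $E=\sum_k(1/K-q_k)$. The probability that a pair is joined by $h^\natural$ and split by $h$ is at least $\sum_k(K^{-2}-q_k/K)=E/K$. Hence $E\le KD(h)$.

Discard the clusters with $q_k<1/(2K)$. There are at most $2KE$ of them. If $t_a$ of the remaining clusters have maximizer $a$, then

$$D(h)\ge\sum_a\frac{t_a(t_a-1)}{4K^2}\ge\sum_a\frac{(t_a-1)_+}{2K^2}.$$

Discarding at most $2K^2D(h)$ further clusters therefore makes the maximizers distinct. The resulting matching has accuracy at least $1-3E-2KD(h)$, which proves (3).

Now scan the first $m=\min(M,\lfloor N/10\rfloor)$ pairs, and keep those whose indices are distinct and have not appeared before. Each pair is kept with conditional probability at least $1/2$. So at least $m/4$ are kept, except with probability $e^{-m/16}$.

The kept pairs are i.i.d. A classifier with $D(h)>\xi/(5K)$ agrees with $m/4$ of them with probability at most $e^{-m\xi/(20K)}$. A union bound over $\mathcal H$ finishes the proof. ∎

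## B. Proof of Theorem 3.2

We use a consequence of the large deviation principle for the giant component (O'Connell, 1998). For each $c>1$ there is $\mu>0$ such that, for large $m$ and $mp\ge c$, the random graph $G(m,p)$ has a component of size at least $\mu m$ with probability at least $1-e^{-\mu m}$.

Each step below fails with probability at most $O_\varepsilon(K)e^{-\Omega_\varepsilon(N/K)}$. The total is at most $\delta$ when $C_\varepsilon$ is large.

Take two disjoint batches of annotations whose sizes are independent Poisson variables, with means $(1+\varepsilon/3)KN/2$ and $(\varepsilon/3)KN/2$. Their total size is at most $M$. Each cluster has $(1\pm\varepsilon/10)N/K$ samples.

Within a cluster, the must-links of the first batch form $G(m,p)$ with $p=1-e^{-(1+\varepsilon/3)K/N}$, so $mp\ge1+\varepsilon/10$. Call a component *large* if it has at least $\mu N/(2K)$ samples. Every cluster contains between $1$ and $4/\mu$ large components.

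The second batch joins any two given large components of the same cluster by a must-link, except with probability $\exp(-\varepsilon\mu^2N/(12K))$. Merging along these links gives $K$ sets, one inside each cluster. Number the sets by their smallest index.

Repeat the following $S$ times: choose a set uniformly, and output its first unused sample together with the number of the set. Since $\mu N/(2K)\ge6S/K$, a Chernoff bound shows that no set is exhausted.

Given the clusters and the pairs, the features are independent draws from the class-conditional laws. The procedure never reads them, so the output has the required distribution. ∎

## C. Proof of Lemma 3.5

Set

$$d_1=\frac{1+d}2,\qquad\gamma=d_1-1-\log d_1\in(0,1),\qquad R=L^{\gamma/16},\qquad\zeta=\gamma/32.$$

Throughout this appendix, we work in $\mathcal G(n,u,v)$ with $L$ large, $L^4\le n\le\exp(L^\zeta)$ and $0\le u,v\le dL/n$. Implied constants depend only on $d$.

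A *component* is a connected component of the must-link graph, and $i\sim j$ means that $i$ and $j$ share one. An event is *overwhelming* if it fails with probability $e^{-\Omega(R)}$. Since $\log n\le\sqrt R$, an intersection of $n^{O(1)}$ overwhelming events fails with probability at most $n^{-10}$.

### C.1 Unlinked samples are unlikely to share a color

**Lemma C.1.** *All components have size at most $R$, except with probability $n^{-10}$. Moreover, for either value of $b$ and all $i\ne j$, the posterior $p_{ij}=\Pr[z_i=z_j\mid b,O]$ satisfies*

$$\mathbb E\big[(p_{ij}-3/L)_+\,1\{i\not\sim j\}\big]\le n^{-10}.$$

*Proof.* We expose the model in stages, each time restricting to an overwhelming event.

**Colors and must-links.** By a Chernoff bound, each color $k$ has $n_k=(1\pm1/L)n/L$ samples. Fix the colors. Each component is dominated by a Poisson branching process of mean $d_1$. For an integer $t$, its size therefore exceeds $t$ with probability at most

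$$\Pr[\mathsf{Poisson}(d_1t)\ge t]\le e^{-\gamma t}.$$

This proves the first claim.

Call a component *heavy* if its size exceeds $(\log L)/4$, and *light* otherwise. The fractions of heavy samples in the $L$ colors are independent, and each has mean at most $eL^{-\gamma/4}$. Hoeffding's inequality with deviation $L^{-1/4}$ shows that at most $4nL^{-\gamma/4}$ samples are heavy.

Fix the must-links. Let $C$ be the component of $i$, and suppose $j\notin C$.

**Cannot-links near $C$.** Expose the cannot-links that touch $C$. The number going to any one color is Poisson with mean at most $R$, and hence is at most $2R$. The number going to heavy samples has mean at most $4RL^{1-\gamma/4}=o(L)$, and hence is at most $L/8$.

Let $\mathcal N$ be the set of light components joined to $C$ by a cannot-link. Then $|\mathcal N|\le2RL$, and these components contain at most $2R^2L$ samples. Expose the cannot-links among them. Their number has mean at most $4R^4L^3/n\le1$, and hence is at most $L/8$.

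Form $\mathcal U$ from $\mathcal N$ by deleting the components touched by these links and the component containing $j$. Let $W$ be the set of samples outside $C$ and the components of $\mathcal U$. Then $j\in W$, and both $\mathcal U$ and $W$ are determined by $O$.

Call a color *allowed* if no cannot-link joins $C$ to a sample of $W$ with that color. At most $L/8+L/4+1$ colors are excluded, so at least $L/2$ are allowed.

**The remaining cannot-links.** For $V\in\mathcal U$, let $\chi_{V,k}$ indicate that no cannot-link joins $V$ to a sample of $W$ with color $k$. These indicators depend on disjoint sets of unexposed pairs, so they are independent. If $k$ is not the color of $V$, then

$$\mathbb E\chi_{V,k}=\theta_V\Big(1+O\Big(\frac{\log L}L\Big)\Big),\qquad\theta_V=e^{-v|V|n/L}\ge L^{-1/4}.$$

Here we used that removing $O(R^2L)$ samples changes each $n_k$ by a relative amount $O(1/L)$.

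We claim that, for all $V$ and $k$,

$$\sum_l\chi_{V,l}=L\theta_V\big(1+O(L^{-1/8})\big),\qquad Y_k:=\sum_{V\in\mathcal U}\frac{\chi_{V,k}}{L\theta_V}=\frac{|\mathcal U|}L+o(1).\tag{4}$$

The first estimate is Hoeffding's inequality with deviation $L^{5/8}$. For the second, each summand is at most $L^{-3/4}$, and at most $2R$ components of $\mathcal U$ have color $k$. Thus $\mathbb EY_k=|\mathcal U|/L+o(1)$. A deviation of $L^{-1/8}$ has probability at most $2\exp(-L^{1/4}/R)$. So (4) is overwhelming.

**The posterior.** We now compute the posterior given $(b,O,\mathbf z_W)$. As a function of the colors, the likelihood is proportional to

$$1\{\text{all links are respected}\}\ \prod_l\Big(1+s_lL^{-4}\cos\frac{(2z_l+b)\pi}L\Big)\ \exp\Big(-\frac{u-v}2\sum_kn_k^2\Big).$$

Write $n_k=w_k+m_k$, where $w_k$ counts the samples of color $k$ in $W$. We have $w_k=(1+O(1/L))n/L$, $\sum_km_k\le3R^2L$ and $|u-v|\le L/n$.

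The terms $m_k^2$ contribute a factor $1+o(1)$, uniformly over assignments. After normalization, the terms $w_km_k$ and the hints give each sample outside $W$ a weight $1+O(1/L)$ that depends only on its own color. Each component $V$ thus has weights $\omega_V(k)=1+O(R/L)$.

There are no links between components of $\mathcal U$, so we can sum over their colors separately. The posterior probability that $C$ has an allowed color $k$ is proportional to

$$
(1+o(1))\prod_{V\in\mathcal U}\Big(1-\frac{\omega_V(k)\chi_{V,k}}{\sum_l\omega_V(l)\chi_{V,l}}\Big)
=(1+o(1))\,e^{-(1+O(L^{-1/8}))Y_k}
=(1+o(1))\,e^{-|\mathcal U|/L}.
$$

We used (4), $Y_k\le2R+1$ and $RL^{-1/8}\to0$. The posterior is therefore nearly uniform on at least $L/2$ colors.

Since $j\in W$, we obtain $\Pr[z_i=z_j\mid b,O,\mathbf z_W]\le3/L$ on $\{i\not\sim j\}$, outside an event of probability $n^{-10}$. Averaging over $\mathbf z_W$ and applying Jensen's inequality to $t\mapsto(t-3/L)_+$ proves the lemma. ∎

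### C.2 Trading cannot-links for must-links

Let $b$ be uniform, and write $F(u,v)=I(b;O)$.

**Lemma C.2.** *If $0<\alpha\le d^2L/n$, then $F(\alpha,\alpha)\le F(\alpha/d,0)+O(n^{-8})$.*

*Proof.* Put $\phi(p)=p\log p$ and $\bar p_{ij}=\mathbb E[p_{ij}\mid O]$. For $u,v>0$, we claim that

$$
\partial_uF=\sum_{i<j}\mathbb E[\phi(p_{ij})-\phi(\bar p_{ij})],\qquad
\partial_vF=\sum_{i<j}\mathbb E[\phi(1-p_{ij})-\phi(1-\bar p_{ij})].\tag{5}
$$

To see this, give each count its own rate. Consider one count, whose rate is multiplied by an indicator $w$ of the colors. Raising that rate by $h$ adds a count $Y\sim\mathsf{Poisson}(hw)$. Given the sum of the old and new counts, their split is independent of everything else. The information therefore rises by $I(b;Y\mid O)$.

Only the event $Y>0$ is informative. Its conditional probability is $h'\Pr[w=1\mid\cdot\,]$, where $h'=1-e^{-h}$. Uniformly in $p\in[0,1]$, the entropy of $\mathsf{Bernoulli}(h'p)$ is

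$$h'p(1-\log h')-h'\phi(p)+O(h^2).$$

The term linear in $p$ cancels in the mutual information. This gives the corresponding summand of (5) as a right derivative. The information and these summands are continuous in the rates, by dominated convergence. Hence (5) follows.

Let $\eta=1/d-1$, and follow the path $u=\alpha(1+\eta t)$, $v=\alpha(1-t)$ for $t\in[0,1]$. By (5),

$$\frac{\mathrm dF}{\mathrm dt}=\alpha\sum_{i<j}\mathbb E[\psi(p_{ij})-\psi(\bar p_{ij})],\qquad\psi(p)=\eta\phi(p)-\phi(1-p).$$

Since $\psi''(p)=\eta/p-1/(1-p)$, the function $\psi$ is convex on $[0,1-d]$ and concave on $[1-d,1]$. Let $\tilde\psi$ equal $\psi$ on the first interval and continue along its tangent on the second. Then $\tilde\psi$ is convex, and

$$0\le\tilde\psi(p)-\psi(p)\le C_d\big(p-(1-d)\big)_+$$

for a constant $C_d$.

The event $i\sim j$ is determined by $O$. On this event $p_{ij}=\bar p_{ij}=1$, so it contributes nothing. On its complement, Jensen's inequality gives $\mathbb E[\tilde\psi(p_{ij})\mid O]\ge\psi(\bar p_{ij})$.

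Lemma C.1 applies along the whole path, and $3/L\le1-d$. Each summand is therefore at least $-C_dn^{-10}$. Integrating over $t$, and using continuity of $F$ at $v=0$, proves the lemma. ∎

### C.3 Must-links alone hide the bit

**Lemma C.3.** *For $u\le dL/n$, we have $F(u,0)\le R^2L^{-3}/2+n^{-10}$.*

*Proof.* The must-link multigraph $G$ is independent of $b$, so $F(u,0)=I(b;\mathbf s\mid G)$. Graphs with a component larger than $R$ contribute at most $n^{-10}$. Fix any other $G$.

Let $U$ be the law under which the components have independent uniform colors. The posterior $P$ of the colors given $G$ has density proportional to $e^{-H}$ with respect to $U$, where

$$H=\frac u2\sum_k(n_k-n/L)^2\ge0.$$

Consequently,

$$\mathrm{KL}(P\|U)\le-\log\mathbb E_Ue^{-H}\le\mathbb E_UH\le\frac u2\sum_V|V|^2\le\frac{LR}2.\tag{6}$$

Let $Q_b$ be the law of the hints when the colors follow $U$. On a component $V$, it assigns probability

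$$\frac1L\sum_{k\in\mathbb Z_L}\ \prod_{l\in V}\frac{1+s_lL^{-4}\cos\big((2k+b)\pi/L\big)}2.$$

The product is a trigonometric polynomial in $(2k+b)\pi/L$ of degree at most $|V|<L$. Averaging over $k$ leaves only its constant term. Thus $Q_0=Q_1=:Q$.

It remains to pass from $U$ to $P$. The hints can be generated by marking each sample independently with probability $L^{-4}$. A marked sample of color $z$ receives a sign of mean $\cos((2z+b)\pi/L)$, and an unmarked sample receives a fair sign. Let $\mathcal S$ be the set of components that contain a marked sample. Each component lies in $\mathcal S$ with probability at most $RL^{-4}$.

Order the components, and let $\Delta_V\ge0$ be $\log L$ minus the entropy under $P$ of the color of $V$ given all earlier colors. Then $\sum_V\Delta_V=\mathrm{KL}(P\|U)$. Since conditioning reduces entropy, the marginals on $\mathcal S$ satisfy $\mathrm{KL}(P_{\mathcal S}\|U_{\mathcal S})\le\sum_{V\in\mathcal S}\Delta_V$. Data processing and (6) now give

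$$\mathrm{KL}\big(\mathrm{law}(\mathbf s\mid G,b)\,\|\,Q\big)\le RL^{-4}\cdot\frac{LR}2.$$

Mutual information is at most the average divergence from any common reference law, so the lemma follows. ∎

**Putting the bounds together.** Lemmas C.2 and C.3 give $F(\alpha,\alpha)\le L^{-11/4}$ for large $L$. By Pinsker's inequality, the TV distance between the two laws of $O$ is at most $\sqrt{2F(\alpha,\alpha)}$. This proves Lemma 3.5. ∎

## D. Proof of Theorem 3.4

**Part (i).** For a ciphertext pair $(\mathbf a,\beta)$, the bit $\beta+\langle\mathbf a,\boldsymbol\kappa\rangle$ is the parity of a sum of at most $L+1$ inputs. It is a piecewise linear function of that integer sum, so $L+1$ ReLU units compute it.

Let the logit of $(g,k)$ be twice the $g$th group indicator plus the average of the $L$ parities in the $k$th ciphertext. The true logit is at least $11/4$, and every other logit is at most $9/4$.

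**Part (ii).** With probability $1-e^{-\Omega(L)}$, every class receives at least $L^{13}$ examples, and every class average of the hint has error below $L^{-6}$. The group of each class is visible in its features.

The largest class mean in group $g$ is $L^{-4}$ if $\kappa_g=0$. If $\kappa_g=1$, it is $L^{-4}\cos(\pi/L)\le L^{-4}-2L^{-6}$. Comparing the largest average with $L^{-4}-L^{-6}$ recovers $\kappa_g$.

**Part (iii).** Let $d=\sqrt{1-\varepsilon/4}$, take $\zeta$ and $R$ from Appendix C, and assume $L^6\le N\le\exp(L^\zeta)$. Suppose an algorithm runs in time $T$ and has expected accuracy $\sigma$. We construct an LPN distinguisher of size $\mathrm{poly}(T,N)$ with advantage at least

$$\sigma^2/2-O(L^{-3/8}).\tag{7}$$

We first treat seen accuracy.

*Step 1: reducing to accurate Poisson annotations.* We have $\mathbf A^\top\mathbf A=\rho^2\mathbf I+(1-\rho^2)\mathbf 1\mathbf 1^\top/K$. So an annotation is accurate with probability $\rho^2$, and is otherwise an independent $\mathsf{Bernoulli}(1/K)$ bit. The $M$ annotations can thus be simulated from $\mathsf{Binomial}(M,\rho^2)$ accurate ones.

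An accurate list of Poisson length with mean $(1-\varepsilon/2)KN/2$ is long enough, except with probability $e^{-\Omega(KN)}$. In this list, each unordered pair of distinct samples occurs an independent $\mathsf{Poisson}(\alpha)$ number of times, where $\alpha=(1-\varepsilon/2)K/N$. The order, the orientations and the self-pairs can be generated without knowing the clusters.

Draw the groups $g_1,\dots,g_N$. Except with probability $e^{-\Omega(L)}$, every group size $n$ lies between $L^4$ and $(1+\varepsilon/4)N/L$, which gives $\alpha\le d^2L/n$. Pairs across groups are cannot-links whatever the colors are. Given the groups, the colors, hints and links within different groups are independent. Group $g$ follows $\mathcal G(n,\alpha,\alpha)$ with bit $\kappa_g$.

*Step 2: one observation for all keys.* For each group independently, couple the models with $b=0$ and $b=1$ so that their observations differ with probability at most $2L^{-11/8}$. Lemma 3.5 permits this. Collecting the groups gives $(O^0,\mathbf z^0)$ and $(O^1,\mathbf z^1)$ with

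$$\Pr[O^0\ne O^1]\le2L^{-3/8}.\tag{8}$$

Define $c_i^b=(g_i,z_i^b)$ and $c_i^{\boldsymbol\kappa}=(g_i,z_i^{\kappa_{g_i}})$. We give the algorithm the hints and links of $O^0$. Nothing sampled so far depends on the key.

*Step 3: the ciphertexts.* Fix a sample $i$ in group $g$ and a color $k$, and put $m^b=1\{z_i^b=k\}$. The bit to be encrypted is

$$m=m^0+(m^0+m^1)\kappa_g.$$

Transform each of $L$ fresh challenge samples by

$$(\mathbf a,\beta)\mapsto(\mathbf a',\beta')=\big(\mathbf a+(m^0+m^1)\mathbf e_g,\ \beta+m^0\big).$$

If $\beta=\langle\mathbf a,\boldsymbol\kappa\rangle+e$, then $\mathbf a'$ is uniform and $\beta'=\langle\mathbf a',\boldsymbol\kappa\rangle+e+m$. So for an LPN challenge, the simulated data together with $\mathbf c^{\boldsymbol\kappa}$ are within TV distance $O(L^{-3/8})$ of the true experiment. This includes the error $NLe^{-L/32}$ from the conditioning in $\mathsf{Enc}$.

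For a uniform challenge, the ciphertexts are uniform and independent of everything else.

*Step 4: testing the output without the key.* Run the algorithm to obtain $\hat{\mathbf c}$. For a labeling $\mathbf c$, define

$$\Phi(\mathbf c)=\frac1N\sum_B\frac{\#\{(i,j)\in B^2:c_i=c_j\}}{|B|}\in[0,1],$$

where $B$ ranges over the nonempty clusters of $\hat{\mathbf c}$. By Cauchy–Schwarz, the squared accuracy of $\hat{\mathbf c}$ against $\mathbf c$ is at most $\Phi(\mathbf c)$. The distinguisher accepts with probability $(\Phi(\mathbf c^0)+\Phi(\mathbf c^1))/2$.

Two samples in the same cluster have the same group, and so use the same key bit. Hence $\Phi(\mathbf c^{\boldsymbol\kappa})\le\Phi(\mathbf c^0)+\Phi(\mathbf c^1)$. By Jensen's inequality, an LPN challenge is accepted with probability at least $\sigma^2/2-O(L^{-3/8})$.

Now consider a uniform challenge, and fix $b$. By (8), we may replace $O^0$ with $O^b$ at a cost of $2L^{-3/8}$. Then $\hat{\mathbf c}$ is conditionally independent of $\mathbf z^b$ given the groups and $O^b$.

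Apply Lemma C.1 in each group. When all components have size at most $R$, the pairs within a component contribute at most $KR/N$ to $\Phi(\mathbf c^b)$. The other pairs contribute at most $3/L$ in expectation, apart from the excess terms bounded in that lemma. These terms and the probability of a larger component total at most $2n^{-8}\le2L^{-32}$ per group.

A uniform challenge is therefore accepted with probability $O(L^{-3/8})$. This proves (7).

*Step 5: efficiency.* The coupling need not be efficiently samplable. However, it is independent of the challenge. By averaging, we can fix its outcome and all other auxiliary randomness without reducing the advantage. The resulting circuit has size $\mathrm{poly}(T,N)$, so Assumption 3.3 forces $\sigma=o(1)$.

*Unseen accuracy.* Generate $N$ further samples without annotations. A single hint is a fair sign under both bits. So we may draw $(g,s)$ uniformly, and then draw $z^0$ and $z^1$ from their conditional laws given $s$. Each color has conditional probability at most $2/L$.

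Build the ciphertexts as in Step 3, label the new samples with $\hat h$, and apply Step 4 to them. In the true experiment, the expected accuracy on these samples is at least $\mathbb E[\mathrm{ACC}_{\rm unseen}]$. Hence (7) holds again. ∎

## E. Proof of Theorem 4.1

**Part (i).** Given the key, a polynomial-size Boolean circuit decrypts the list and finds the word that starts with $\mathbf 0_L$. A ReLU network simulates this circuit.

With probability $1-e^{-\Omega(L)}$, each class has at least $3L$ examples. Solve the linear system formed by the first feature parts of each class. The system of cluster 1 has the unique solution $\boldsymbol\kappa$, and every other system is inconsistent, except with probability $K2^{-2L}$.

**Part (ii).** Let $\tau=L^{-1/2}$ and $r=\lfloor\log L/(4\log 2K)\rfloor$, so that $(2K)^r\le L^{1/4}$. We again construct a distinguisher.

*Step 1: the graph.* Sample the annotated pairs from their marginal law, which does not depend on the key. Add $N$ isolated samples for testing unseen accuracy. In this proof, components refer to the graph of *all* annotated pairs, ignoring loops and repetitions.

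Any $t$ given distinct edges are all present with probability at most $(2c_0/N)^t$. By Cayley's formula, the expected number of subtrees with $r$ edges is at most $eN(2ec_0)^r$. Since $r=\Theta(\log L)$ and $N$ is polynomial, this is $o(1)$ for a small enough $c_0<1/4$. So all components have at most $r$ samples with probability $1-o(1)$, and the distinguisher rejects otherwise. The expected number of cycles is at most $\sum_{t\ge3}(2c_0)^t=O(1)$.

Given the annotated graph, the cluster assignments of different components are independent. Each is uniform among the assignments that respect the annotations.

*Step 2: the first feature parts.* Consider a component with $t$ samples. Let $\mathbf c$ be its cluster assignment, and let $\mu$ be the law of its vector of errors in the first feature parts, given the annotations.

If the component is a tree, some consistent assignment uses only clusters 2 and 3. It has probability at least $K^{-t}$, and under it the errors are uniform. Thus every entry of $\mu$ is at least $(2K)^{-t}\ge L^{-1/4}$.

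Let $\mathcal T$ denote convolution with $\mathsf{Bernoulli}(\tau)^{\otimes t}$. Inverting one coordinate at a time gives

$$\|\mathcal T^{-1}\mu-\mu\|_\infty\le(1-2\tau)^{-t}-1=O(r\tau)=o(L^{-1/4}).$$

So $\mathcal T^{-1}\mu$ is a probability distribution. Draw $\mathbf w$ from it. Take $t$ challenge samples $(\mathbf a_l,\beta_l)$, and use $(\mathbf a_l,\beta_l+w_l)$ as the first feature parts. If these challenge samples have LPN errors $\boldsymbol\xi$, the resulting error vector $\mathbf w+\boldsymbol\xi$ has law $\mu$.

If the component has a cycle, draw $\mathbf w$ from $\mu$ instead. With probability $1-O(r\tau)$, we have $\boldsymbol\xi=\mathbf 0$ on all such components. This changes the simulation by $o(1)$ in TV.

For each $\mathbf q\in\{0,1\}^t$, independently draw an assignment $\mathbf c(\mathbf q)$ from the conditional law of $\mathbf c$ given error vector $\mathbf q$. Choose it arbitrarily if $\mu(\mathbf q)=0$. The true clusters of the simulation are $\mathbf c(\mathbf w+\boldsymbol\xi)$.

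*Step 3: the lists.* For each sample $i$ of the component and each $\mathbf q$, draw an independent uniform binary matrix $\mathbf R_{i,\mathbf q}$ of size $(L+K)\times t$. Consider the word

$$\big(\mathbf 0_L,\mathbf e_{c_i(\mathbf q)}\big)+\mathbf R_{i,\mathbf q}(\mathbf q+\mathbf w+\boldsymbol\xi).$$

For $\mathbf q=\mathbf w+\boldsymbol\xi$, this is the required special word. All the other words are independent and uniform. Pad these $2^t\le L$ words with uniform words, and shuffle. The result is within TV distance $L2^{-L}$ of an independent copy of $\Lambda(c_i)$.

Every bit of the list has the form $m_0+\sum_lm_l\xi_l$, with coefficients known to the distinguisher. To produce one ciphertext pair for it, take a fresh challenge sample and add noise to raise its rate to $1/8$. Then add

$$(\mathbf 0,m_0)+\sum_lm_l(\mathbf a_l,\beta_l).$$

For an LPN challenge, this gives an independent ciphertext pair for the required bit. The whole simulation is therefore within $o(1)$ of the true experiment. For a uniform challenge, all features are uniform and independent of the graph and the auxiliary choices.

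*Step 4: the test.* The distinguisher knows the labeling $\mathbf c^0$ given by $\mathbf c(\mathbf w)$ on each component. It accepts with probability equal to the accuracy of the algorithm against $\mathbf c^0$, on the seen or the test samples as appropriate.

The labeling $\mathbf c^0$ is correct on every component with $\boldsymbol\xi=\mathbf 0$. So it differs from the true labeling on an expected fraction at most $r\tau=o(1)$ of the samples. An LPN challenge is therefore accepted with probability at least the algorithm's expected accuracy minus $o(1)$.

For a uniform challenge, introduce an independent vector $\boldsymbol\xi$ with the same law as before, and define the true labeling by the same formula. Given the annotated graph, the algorithm's output is independent of this labeling. Up to TV distance $o(1)$, the labeling has uniform marginals and is independent across components.

For each of the $K!$ permutations, the fraction of agreements then has mean $1/K$ and variance at most $r/N$. Hence a uniform challenge is accepted with probability at most $1/K+o(1)$. Assumption 3.3 gives the claim. ∎
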